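# A short analysis of the interior-point algorithm for sufficient LCPs based on the transformation $t-\sqrt t$

Claude

*Autonomous unpublished manuscript*

**Abstract** Darvay, Illés and Majoros proposed a full-Newton step interior-point algorithm (IPA) for $\mathcal P_*(\kappa)$ linear complementarity problems (LCPs). Its direction comes from the algebraically equivalent transformation (AET) $\varphi(t)=t-\sqrt t$. They proved that, from a strictly feasible point close to the $\mu^0$-center, the algorithm is well defined and reaches an accuracy $\varepsilon<2n\mu^0$ within $\lceil 9(\kappa+1)\sqrt n\log(2n\mu^0/\varepsilon)\rceil$ iterations. We give a short proof, with the same neighborhood and the same constants, directly from the definition of a $\mathcal P_*(\kappa)$-matrix. The scaled new iterates are written as $\mathbf g+\mathbf b$ and $\mathbf g-\mathbf b$, where every coordinate of $\mathbf g$ is at least one and $\mathbf b$ is short. Strict feasibility is then immediate, and one two-sided estimate of $\mathbf g^2-\mathbf b^2$ controls both the centrality and the duality gap. The argument also covers $\varphi(t)=t$ and $\varphi(t)=\sqrt t$.

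**Keywords** Interior-point algorithm · Sufficient matrix · Algebraically equivalent transformation · Full Newton step

## 1 Introduction

For $M\in\mathbb R^{n\times n}$ and $\mathbf q\in\mathbb R^n$, the LCP asks for vectors $\mathbf x,\mathbf s\in\mathbb R^n$ with

$$-M\mathbf x+\mathbf s=\mathbf q,\qquad \mathbf x\mathbf s=\mathbf 0,\qquad \mathbf x,\mathbf s\ge\mathbf 0, \tag{1}$$

the product being taken componentwise. Following Kojima et al. [6], we call $M$ a $\mathcal P_*(\kappa)$-matrix, where $\kappa\ge0$, if

$$\sum_{i=1}^n y_i(M\mathbf y)_i+4\kappa\sum_{i\in\mathcal I_+(\mathbf y)}y_i(M\mathbf y)_i\ge0\qquad\text{for all }\mathbf y\in\mathbb R^n. \tag{2}$$

Here $\mathcal I_+(\mathbf y)=\{i: y_i(M\mathbf y)_i>0\}$. The matrices satisfying (2) for some $\kappa$ are exactly the sufficient ones (see Väliaho [10]).

The AET technique of Darvay [1] generates search directions by applying a function $\varphi$ to the centrality equation before linearizing it. The classical direction belongs to $\varphi(t)=t$, and Darvay studied $\varphi(t)=\sqrt t$. The function

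$$\varphi(t)=t-\sqrt t \tag{3}$$

was analyzed for linear optimization by Darvay, Papp and Takács [4], and for $\mathcal P_*(\kappa)$-LCPs by Darvay, Illés and Majoros [2]. A corrector-predictor method with this direction appears in [3].

Illés, Rigó and Török [5] later treated a class of transformations containing (3), and Lee and Yun [7] extended that approach to infeasible methods. Their estimates are expressed through auxiliary constants attached to $\varphi$. Recently, Ma, Végh and Vladu [8] gave a simple analysis of a modified Newton step, as well as a deeper one that improves the dependence on $\kappa$ at the cost of a higher power of $n$. Their step and neighborhood differ from those of [2].

Our purpose is to give a simpler proof of the main result of [2], which consists of its Theorems 1 and 2. The original proof quotes the solvability of the Newton system and two norm bounds on $\Delta\mathbf x\Delta\mathbf s$. It then uses a continuity argument in the step length, the monotonicity of two auxiliary functions, a comparison of rational functions of $\kappa$, and a separate lemma on the duality gap. We replace all of this by a one-line consequence of (2), a scalar lemma, and one chain of componentwise inequalities. No outside result is used.

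Several ingredients are known. Lemma 1 is a form of an inequality of Kojima et al. [6, Lemma 3.4] (see also [7, Lemma 2.1]), and we include its proof. The difference of the scaled directions is a standard tool [1, 3, 4]. The new complementarity products take the form $\mu(\mathbf e-\mathbf b^2)$ for the square root direction [1] and for the step of [8], and our identity (11) is the analogue for (3). Estimating positive and negative coordinates separately is familiar from Mizuno, Todd and Ye [9]. What we add is the use of the midpoint $\mathbf g$, which satisfies a simple quadratic identity, and the two-sided bound in Lemma 2(ii). That bound takes the place of the estimate of the direction by a multiple of $|\mathbf e-\mathbf v^2|$ used in [2, 5, 7].

Section 2 sets up the Newton system and proves the two lemmas. Section 3 states the algorithm and proves the two theorems. Section 4 treats the identity and the square root function, and Sect. 5 concludes. The notation is collected in the Appendix.

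## 2 The transformed Newton system

Let $\mathcal F^+$ be the set of pairs $\mathbf x,\mathbf s>\mathbf 0$ with $-M\mathbf x+\mathbf s=\mathbf q$. For $(\mathbf x,\mathbf s)\in\mathcal F^+$ and $\mu>0$ put $\mathbf v=\sqrt{\mathbf x\mathbf s/\mu}$, and assume $\mathbf v>\frac12\mathbf e$. Linearizing $\varphi(\mathbf x\mathbf s/\mu)=\varphi(\mathbf e)$ gives

$$-M\Delta\mathbf x+\Delta\mathbf s=\mathbf 0,\qquad \mathbf s\Delta\mathbf x+\mathbf x\Delta\mathbf s=\mu\,\mathbf v\,p(\mathbf v), \tag{4}$$

where

$$p(t)=\frac{\varphi(1)-\varphi(t^2)}{t\,\varphi'(t^2)}. \tag{5}$$

For the function (3) this is

$$p(t)=\frac{2t(1-t)}{2t-1},\qquad t>\tfrac12 .$$

### 2.1 Scaling

For any pair $(\Delta\mathbf x,\Delta\mathbf s)$, take the half-sum and the half-difference of the usual scaled directions:

$$\mathbf a=\frac{\mathbf v}{2}\Big(\frac{\Delta\mathbf x}{\mathbf x}+\frac{\Delta\mathbf s}{\mathbf s}\Big),\qquad \mathbf b=\frac{\mathbf v}{2}\Big(\frac{\Delta\mathbf x}{\mathbf x}-\frac{\Delta\mathbf s}{\mathbf s}\Big).$$

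Thus $\Delta\mathbf x=\frac{\mathbf x}{\mathbf v}(\mathbf a+\mathbf b)$ and $\Delta\mathbf s=\frac{\mathbf s}{\mathbf v}(\mathbf a-\mathbf b)$. Since $\mathbf x\mathbf s=\mu\mathbf v^2$, we have

$$\mathbf s\Delta\mathbf x+\mathbf x\Delta\mathbf s=2\mu\,\mathbf v\mathbf a,\qquad \Delta\mathbf x\Delta\mathbf s=\mu(\mathbf a^2-\mathbf b^2). \tag{6}$$

With $\mathbf g=\mathbf v+\mathbf a$, a full step leads to

$$\mathbf x+\Delta\mathbf x=\frac{\mathbf x}{\mathbf v}(\mathbf g+\mathbf b),\qquad \mathbf s+\Delta\mathbf s=\frac{\mathbf s}{\mathbf v}(\mathbf g-\mathbf b). \tag{7}$$

### 2.2 Centrality measure and two lemmas

As in [2], centrality is measured by

$$\delta(\mathbf x,\mathbf s;\mu)=\tfrac12\|p(\mathbf v)\|.$$

By (6), the second equation of (4) says that $\mathbf a=\frac12p(\mathbf v)$. Hence $\|\mathbf a\|=\delta(\mathbf x,\mathbf s;\mu)$ for the Newton direction.

The first lemma contains all that we need about the matrix.

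**Lemma 1** *Let $M$ be a $\mathcal P_*(\kappa)$-matrix. If $\Delta\mathbf s=M\Delta\mathbf x$, then $\|\mathbf b\|^2\le(1+4\kappa)\|\mathbf a\|^2$. Consequently, (4) has a unique solution.*

*Proof* Apply (2) to $\mathbf y=\Delta\mathbf x$, use (6) and divide by $\mu$:

$$0\le\|\mathbf a\|^2-\|\mathbf b\|^2+4\kappa\sum_{i\in\mathcal I_+(\Delta\mathbf x)}(a_i^2-b_i^2)\le(1+4\kappa)\|\mathbf a\|^2-\|\mathbf b\|^2 .$$

A solution of the homogeneous version of (4) has $\mathbf a=\mathbf 0$, hence $\mathbf b=\mathbf 0$, and is therefore zero. So the square system (4) is nonsingular. $\square$

The second lemma contains all that we need about $\varphi$.

**Lemma 2** *Let $t>\frac12$, $a=\frac12p(t)$ and $g=t+a$.*

*(i) We have $g\ge1$ and $g^2\le1+2a^2$.*

*(ii) If $t^2\ge\frac12$, then $1-t^2\le p(t)\le t^{-2}-1$.*

*Proof* (i) We have

$$g=\frac{t^2}{2t-1},\qquad g-1=\frac{(1-t)^2}{2t-1}\ge0 .$$

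Multiplying these gives $g(g-1)=a^2$, so $1+2a^2-g^2=(g-1)^2\ge0$.

(ii) From $g\ge1$ we get $p(t)\ge2(1-t)\ge1-t^2$. On the other side,

$$t^{-2}-1-p(t)=\frac{(1-t)^2(2t^2-1)}{t^2(2t-1)}\ge0 .\qquad\square$$

The number $g$ is the result of one scalar Newton step from $t$ for the equation $t^2-t=0$. This explains part (i): by convexity, the step never lands to the left of the root $1$.

## 3 The algorithm and its analysis

Throughout this section $M$ is a $\mathcal P_*(\kappa)$-matrix, and the parameters satisfy

$$\tau=\frac1{4\kappa+2},\qquad 0<\theta\le\frac18,\qquad \theta\sqrt n\le\frac\tau2 . \tag{8}$$

This $\tau$ is the threshold of [2]. The update parameter $\theta=\frac1{(9\kappa+8)\sqrt n}$ of [2] satisfies (8), because $9\kappa+8\ge8$ and $9\kappa+8\ge8\kappa+4=2/\tau$.

> **Algorithm 1** (Darvay, Illés and Majoros [2])
>
> **Input:** an accuracy $\varepsilon>0$; a pair $(\mathbf x^0,\mathbf s^0)\in\mathcal F^+$ and $\mu^0>0$ with $\mathbf x^0\mathbf s^0/\mu^0>\frac14\mathbf e$ and $\delta(\mathbf x^0,\mathbf s^0;\mu^0)<\tau$.
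>
> Set $(\mathbf x,\mathbf s,\mu):=(\mathbf x^0,\mathbf s^0,\mu^0)$.
>
> **While** $\mathbf x^T\mathbf s>\varepsilon$, solve (4) and set $(\mathbf x,\mathbf s,\mu):=(\mathbf x+\Delta\mathbf x,\ \mathbf s+\Delta\mathbf s,\ (1-\theta)\mu)$.
>
> **Output:** $(\mathbf x,\mathbf s)$.

### 3.1 Analysis of one iteration

We first show that an iteration reproduces the conditions imposed on the input. This contains [2, Theorem 1].

**Theorem 1** *Assume (8). Let $(\mathbf x,\mathbf s)\in\mathcal F^+$ and $\mu>0$ satisfy $\mathbf v^2>\frac14\mathbf e$ and $\delta(\mathbf x,\mathbf s;\mu)<\tau$. Let $(\Delta\mathbf x,\Delta\mathbf s)$ be the solution of (4), and put*

$$\mathbf x^+=\mathbf x+\Delta\mathbf x,\quad \mathbf s^+=\mathbf s+\Delta\mathbf s,\quad \mu^+=(1-\theta)\mu,\quad \mathbf v^+=\sqrt{\mathbf x^+\mathbf s^+/\mu^+}.$$

*Then*

$$(\mathbf x^+,\mathbf s^+)\in\mathcal F^+,\qquad \tfrac23\mathbf e<(\mathbf v^+)^2<2\mathbf e,\qquad \delta(\mathbf x^+,\mathbf s^+;\mu^+)<\tau .$$

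*Proof* We have $\|\mathbf a\|<\tau\le\frac12$ and $(1+4\kappa)\tau=1-\tau$. Lemma 1 therefore gives

$$\|\mathbf b\|^2<\tau(1-\tau)<\frac{\tau}{1+\tau}, \tag{9}$$

and in particular

$$\mathbf e-\mathbf b^2>\frac{\mathbf e}{1+\tau}\ge\frac23\mathbf e. \tag{10}$$

By (10) and Lemma 2(i), $|\mathbf b|<\mathbf e\le\mathbf g$, so both vectors in (7) are positive. As $\Delta\mathbf s=M\Delta\mathbf x$, it follows that $(\mathbf x^+,\mathbf s^+)\in\mathcal F^+$.

Multiplying the two equations in (7) and using Lemma 2(i), we obtain

$$(\mathbf v^+)^2=\frac{\mathbf g^2-\mathbf b^2}{1-\theta},\qquad\text{hence}\qquad \mathbf e-\mathbf b^2\le(\mathbf v^+)^2\le\frac{\mathbf e+2\mathbf a^2}{1-\theta}. \tag{11}$$

The lower bound exceeds $\frac23\mathbf e$, and the upper bound is below $\frac87\cdot\frac32\,\mathbf e<2\mathbf e$. This proves the second claim and allows us to apply Lemma 2(ii) to the coordinates of $\mathbf v^+$. Together with (11) and (10), it yields

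$$-\frac{2\mathbf a^2+\theta\mathbf e}{1-\theta}\ \le\ \mathbf e-(\mathbf v^+)^2\ \le\ p(\mathbf v^+)\ \le\ (\mathbf v^+)^{-2}-\mathbf e\ \le\ \frac{\mathbf b^2}{\mathbf e-\mathbf b^2}\ \le\ (1+\tau)\mathbf b^2 .$$

Bound the negative coordinates of $p(\mathbf v^+)$ by the left end of this chain and the positive ones by the right end. Since $\|\mathbf y^2\|\le\|\mathbf y\|^2$ for every vector $\mathbf y$, we get

$$\|p(\mathbf v^+)\|^2\le\Big(\frac{2\|\mathbf a\|^2+\theta\sqrt n}{1-\theta}\Big)^2+\big((1+\tau)\|\mathbf b\|^2\big)^2 .$$

By (8) and $2\|\mathbf a\|^2<2\tau^2\le\tau$, the first bracket is less than $\frac87(\tau+\frac\tau2)=\frac{12}7\tau<\sqrt3\,\tau$. By (9), the second is less than $\tau$. Hence $\|p(\mathbf v^+)\|^2<4\tau^2$, which is the last claim. $\square$

### 3.2 Complexity analysis

The inequality $(\mathbf v^+)^2<2\mathbf e$ already bounds the duality gap, so [2, Theorem 2] follows at once.

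**Theorem 2** *Assume (8), and let the input be as in Algorithm 1, with $\varepsilon<2n\mu^0$. Then the algorithm returns $(\mathbf x,\mathbf s)\in\mathcal F^+$ with $\mathbf x^T\mathbf s\le\varepsilon$ after at most $\lceil\theta^{-1}\log(2n\mu^0/\varepsilon)\rceil$ iterations. For $\theta=\frac1{(9\kappa+8)\sqrt n}$, this number is at most*

$$\Big\lceil9(\kappa+1)\sqrt n\,\log\frac{2n\mu^0}{\varepsilon}\Big\rceil .$$

*Proof* By induction, Theorem 1 applies to every iteration. After $k\ge1$ iterations we therefore have $(\mathbf x^k,\mathbf s^k)\in\mathcal F^+$ and

$$(\mathbf x^k)^T\mathbf s^k<2n(1-\theta)^k\mu^0\le2n\mu^0\exp(-k\theta). \tag{12}$$

The right-hand side is at most $\varepsilon$ once $k\ge\theta^{-1}\log(2n\mu^0/\varepsilon)$. The last statement follows from $9\kappa+8\le9(\kappa+1)$. $\square$

For $n\mu^0\ge2\varepsilon$, the displayed bound is $O\big((1+\kappa)\sqrt n\log(n\mu^0/\varepsilon)\big)$, as in [2, Corollary 2].

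**Remark** The condition $\varepsilon<2n\mu^0$ says only that the logarithm is positive, and it is implicit in [2]. If it fails, (12) shows that at most one iteration is performed. That iteration may be needed: take $n=1$, $M=0$, $q=s^0=\frac94$, $x^0=\mu^0=1$ and $\varepsilon=2$, for which $\delta=\frac38<\frac12=\tau$.

## 4 The identity and the square root function

The experiments in [2] compare (3) with two other transformations. Iteration bounds of the same order are known for both (see, e.g., [11, 12]). The proof above covers them with unchanged parameters.

**Corollary 1** *Theorems 1 and 2 also hold for $\varphi(t)=t$ and for $\varphi(t)=\sqrt t$, when the direction and the measure $\delta$ are defined by the corresponding function (5).*

*Proof* The choice of $\varphi$ entered only through Lemma 2, and the lower bound in its part (ii) followed from $g\ge1$. We check the remaining assertions of that lemma.

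For $\varphi(t)=t$ we have $p(t)=t^{-1}-t$, so

$$g=\frac{t+t^{-1}}2\ge1,\qquad g^2=1+a^2,\qquad t^{-2}-1-p(t)=\frac{(1-t)^2(1+t)}{t^2}\ge0 .$$

For $\varphi(t)=\sqrt t$ we have $p(t)=2(1-t)$, so

$$g=1,\qquad t^{-2}-1-p(t)=\frac{(1-t)^2(1+2t)}{t^2}\ge0 .\qquad\square$$

## 5 Conclusions

We have reproved the two theorems of Darvay, Illés and Majoros with their original neighborhood and iteration bound, allowing any update parameter that satisfies (8). The proof separates the roles of the transformation and the matrix. The transformation determines the midpoint $\mathbf g$ of the scaled new iterates, one coordinate at a time, while the matrix enters only through the length of the half-difference $\mathbf b$. To analyze a further transformation with the same parameters, it is enough to verify the scalar inequalities of Lemma 2.

## A Appendix: Notation

- Vectors are bold letters, $\mathbf e$ is the vector of ones, and $\|\cdot\|$ is the Euclidean norm.
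- Products, quotients, powers, absolute values, inequalities and scalar functions of vectors are understood componentwise.
- $\mathcal F^+$ is the set of strictly feasible pairs of (1).
- $(\mathbf x^k,\mathbf s^k)$ is the pair obtained after $k$ iterations, and $\log$ is the natural logarithm.
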